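# THE METHOD OF MULTIPLIERS IN FEEDBACK FORM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The multiplier attached to the differential equation of a control problem is allowed to depend on the state. Hestenes' correction is made at every point of the field of minimizing arcs, and the result is projected on a ball of radius $\rho_q$. The penalty constant is arbitrary and is never increased. The problems treated have bounded Carathéodory data and compact control and parameter sets, and satisfy Filippov's convexity condition. No normality or second order condition is imposed. For radii increasing to infinity, the unconstrained infima converge to the global constrained minimum, for every such problem and every initial multiplier, if and only if $\sum\rho_q^{-2}=\infty$. For a calm problem, a fixed radius at least equal to the calmness constant gives an error $O(1/q)$. For Hestenes' full step, the worst case of this error is determined exactly at every step.

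**1. Introduction.** We seek the minimum of

$$I(x)=g(b)+\int_0^T L(b,t,x(t),u(t))\,dt$$

under the constraints

$$\dot x=f(b,t,x,u),\qquad x(0)=X^1(b),\qquad x(T)=X^2(b).$$

Rupp [17] removes the differential equation by the method of Hestenes [12]. Writing $w=\dot x-f$, he minimizes

$$I(x)+\int_0^T\big[p\cdot w+\tfrac12(C+\xi)|w|^2\big]\,dt$$

and then replaces $p$ by $p+\xi w$. He obtains convergence to an arc satisfying the classical sufficiency criteria, provided that $C$ is large and the first multiplier is near the costate.

In Rupp's embedding theorem [17, Theorem 3.1], the weight $C$ may depend on the state, but $p$ depends on time alone. In the field theory behind the sufficiency criteria, it is the multiplier that depends on the state. This suggests a question. *What becomes of the algorithm if $p$ is a function of $(t,x)$, corrected at each point by the defect $w$ of the minimizing arc which ends there?*

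Under the hypotheses listed at the end of this section, the sufficiency criteria and the lower bound on $C$ both disappear. What takes their place is a restriction on the growth of the multipliers. Let the $q$th multiplier be projected on a ball of radius $\rho_q$.

- If $\rho_q\uparrow\infty$ and $\sum\rho_q^{-2}=\infty$, the unconstrained infima increase to the global minimum. A subsequence of the arcs, which can be recognized from the computed values, approaches the set of solutions (Theorem 3.1).
- Whenever $\sum\rho_q^{-2}<\infty$, this fails for one explicit problem, whose dynamics are not Lipschitzian (Theorem 6.1).
- For calm problems, a sufficiently large fixed radius gives the error $O(1/q)$ (Theorem 4.1). When $C=0$, our bound is the exact worst case for each $q$ (Theorem 5.1). The convergence is geometric if the Hamiltonian is also uniformly convex on a ball of three times that radius (Theorem 4.2).

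No rule for choosing multipliers $p(t)$ can achieve such convergence with a bounded penalty, as the first example of §5 shows. The theory for those multipliers accordingly relies on convexity [16], on second order conditions [4], [11], [17], or on a penalty that may tend to infinity [15]. Projection of the multipliers is the safeguard of Andreani, Birgin, Martínez and Schuverdt [1]. Birgin, De Marchi and Mehlitz [3] let the safeguard grow, but only together with the penalty.

That state dependent multipliers can close the duality gap is known from the work of Krotov [13], Fleming and Vermes [9], and Vinter [18]. The point here is that Hestenes' own correction produces them. The nearest iteration known to us is that of Chen, Ma, Liu and Yu [8] for stochastic programs in discrete time. They feed a lower value function back into a Lagrangian and obtain increasing subsolutions. Their scheme has no quadratic penalty and terminates by induction over the time periods. Benamou and Brenier [2] apply an augmented Lagrangian to the Hamilton-Jacobi inequality itself, which gives a different iteration.

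Two of our devices are borrowed. Comparison with a convex combination, and the resulting rate $1/q$, are familiar from convex proximal methods [10], [14]. The use of maximal subsolutions for measurable Hamiltonians is in the spirit of Camilli and Siconolfi [5].

Each of our steps requires a global value function, where Rupp's requires one arc, and we claim no saving in computation. Nor do we assert that the multipliers themselves converge.

The following hypotheses are in force throughout. The parameter set $B$ and the control set $U$ are compact metric spaces, and $g,X^1,X^2$ are continuous. The functions $f$ and $L$ are bounded and Borel on $B\times[0,T]\times\mathbb R^n\times U$, and continuous in $(b,x,u)$. For each $(b,t,x)$, the set

$$\{(f(b,t,x,u),\,L(b,t,x,u)+s):u\in U,\ s\ge0\}\tag{1.1}$$

is convex. This is Filippov's condition. It can always be met by replacing $U$ with its probability measures, that is, by passing to the relaxed problem.

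An *arc* $x$ consists of $b\in B$, a measurable control $u(t)$, and an absolutely continuous $x(t)$ with $\dot x\in L^2$ and $x(0)=X^1(b)$. Its *defect* is $w=\dot x-f(b,t,x,u)$. The arcs with $x(T)=X^2(b)$ form the class $\mathfrak A$, and those among them with $w=0$ are *feasible*. We assume that a feasible arc exists, and denote the minimum of $I$ over feasible arcs by $m$. It is attained, by Lemma 3.2 below. Convergence of arcs means convergence of $b$ and uniform convergence of $x(t)$. Put

$$I_\lambda(x)=I(x)+\lambda\int_0^T|w|\,dt,\qquad H(b,t,x,p)=\max_{u\in U}\,(p\cdot f-L).$$

The problem is *calm with constant* $\lambda\ge0$ if $I_\lambda\ge m$ on $\mathfrak A$. This is a global form of Clarke's condition [7].

**2. Feedback multipliers.** This section defines the unconstrained problems and states two facts about their value functions. The proofs are in §7.

Fix $C\ge0$ and $\xi>0$, and let

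$$c=C+\xi,\qquad\gamma=\xi/c,\qquad\kappa=c\gamma(2-\gamma).$$

Then $\xi\le\kappa\le c$. Hestenes' full step is the case $C=0$, in which $\kappa=c$.

A *multiplier* is a bounded function $p(b,t,x)\in\mathbb R^n$ which is Borel in $(t,x)$ for each $b$. Our multipliers will be determined only almost everywhere, so their integrals along arcs require a convention. Let $\eta\ge0$ be a smooth even function of integral one, supported in the unit ball. Let $\eta_\epsilon(x)=\epsilon^{-n}\eta(x/\epsilon)$, and let $p^\epsilon$ be the convolution of $p$ with $\eta_\epsilon$ in $x$. The *action* of an arc is

$$A(x,p)=\int_0^T\big[L+\tfrac c2|w|^2\big]dt+\limsup_{\epsilon\downarrow0}\int_0^Tp^\epsilon(b,t,x(t))\cdot w\,dt,$$

and $J(x,p)=g(b)+A(x,p)$. The action is unchanged if $p(b,\cdot,\cdot)$ is altered on a null set. If $p$ is continuous in $x$, the last term is the ordinary integral of $p\cdot w$. On feasible arcs, $J=I$.

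The same formula defines the action on a subinterval. Let $S(b,t,y)$ be the infimum of the action over arcs on $[0,t]$ with parameter $b$ and endpoint $y$. We usually fix $b$ and omit it.

Let $\mathfrak S$ be the class of locally bounded Borel functions $V$ on $(0,T]\times\mathbb R^n$ with the following two properties.

(a) For some constant $M$,

$$V(t,y)\le V(s,z)+M(t-s)+M|y-z|^2/(t-s)\tag{2.1}$$

whenever $0<s<t\le T$. The inequality also holds for $(s,z)=(0,X^1(b))$, with $V$ taken to be zero there.

(b) On $(0,T)\times\mathbb R^n$, the distributional $x$-gradient $\nabla V$ is locally integrable, and $\partial_tV$ is a Radon measure with nonpositive singular part.

We write $V_t$ for the density of the absolutely continuous part of $\partial_tV$. The class $\mathfrak S$ is a convex cone. It contains every Lipschitz function which vanishes at $(0,X^1(b))$.

**Lemma 2.1.** *The function $S$ is in $\mathfrak S$, and almost everywhere*

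$$S_t+H(t,x,\nabla S)+\frac1{2c}|\nabla S-p|^2\le0.\tag{2.2}$$

*If the action is replaced by $\int(L+\lambda|w|)\,dt$, the resulting value function $\psi$ is in $\mathfrak S$. It satisfies $|\nabla\psi|\le\lambda$ and $\psi_t+H(t,x,\nabla\psi)\le0$ almost everywhere.*

**Lemma 2.2.** *Let $V\in\mathfrak S$ and let $p$ be a multiplier. Let $\ell(t,y,v,u)$ be Borel and continuous in $y$, with $|\ell|\le M(1+|v|^2)$. Suppose that for almost every $(t,y)$,*

$$V_t+\nabla V\cdot v\le\ell+p\cdot(v-f)\qquad\text{for all }v\in\mathbb R^n,\ u\in U.\tag{2.3}$$

*Then every arc with parameter $b$ satisfies*

$$V(T,x(T))\le\int_0^T\ell(t,x,\dot x,u)\,dt+\limsup_{\epsilon\downarrow0}\int_0^Tp^\epsilon(t,x(t))\cdot w\,dt.$$

When $\ell=L+\frac c2|v-f|^2$, maximization over $v$ and $u$ shows that (2.3) is the same as (2.2) for $V$. Consequently,

$$V(T,\cdot)\le S(T,\cdot)\quad\text{for every }V\in\mathfrak S\text{ which satisfies (2.2)}.\tag{2.4}$$

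**3. The algorithm.** We now describe the iteration, derive the inequality on which its analysis rests, and prove convergence.

Choose radii $0<\rho_1\le\rho_2\le\cdots$, and let $\Pi_q$ be the nearest point projection on the ball $|p|\le\rho_q$. Start with any multiplier such that $|p_1|\le\rho_1$. Given $p_q$, let $S_q$ be its value function, and define

$$W_q=\frac{\nabla S_q-p_q}{c},\qquad p_{q+1}=\Pi_{q+1}(p_q+\xi W_q).\tag{3.1}$$

In the smooth case, transversality gives $\nabla S_q=p_q+cw$ at the endpoint of a minimizing arc. So $W_q(t,y)$ is the terminal defect of the minimizing arc to $(t,y)$, and (3.1) is Rupp's correction [17, (4.3)], made at every point and then projected.

Let

$$m_q=\inf_{\mathfrak A}J(\cdot,p_q)=\inf_{b}\,\big[g(b)+S_q(b,T,X^2(b))\big].$$

Then $-\infty<m_q\le m$. Choose $x_q\in\mathfrak A$, with defect $w_q$, such that

$$J(x_q,p_q)\le m_q+\epsilon_q,\qquad\epsilon_q>0,\qquad\sum\epsilon_q<\infty.$$

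For $q\ge2$, put $\Delta_q=J(x_q,p_q)-m_{q-1}$.

**Theorem 3.1.** *Suppose that $\rho_q\to\infty$ and $\sum\rho_q^{-2}=\infty$. Then $m_q$ increases to $m$, and $\int|w_q|\,dt\to0$. Moreover, $\liminf\rho_q^2\Delta_q=0$. Along any subsequence on which $\rho_q^2\Delta_q\to0$, one has $I(x_q)\to m$, and a further subsequence of the $x_q$ converges to a minimizing feasible arc.*

Three lemmas are needed. The first two are proved in §7; the second is a form of the classical closure theorem [6].

**Lemma 3.1.** *Let $\Pi$ be the projection on a closed ball which contains $p$ and $z$. Let $a\in\mathbb R^n$, $p'=\Pi(p+\gamma(a-p))$, and $0\le\theta\le1$. Then*

$$|(1-\theta)a+\theta z-p'|^2+\theta(1-\theta)|a-p'|^2\le(1-\theta)|a-p|^2+\frac c\kappa\,\theta^2|z-p'|^2.$$

**Lemma 3.2.** *If $x_k\in\mathfrak A$ and $\int|w_k|\,dt\to0$, then a subsequence converges to a feasible arc $x$ with $I(x)\le\liminf I(x_k)$.*

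**Lemma 3.3.** *For any choice of radii, $S_{q+1}(T,\cdot)\ge S_q(T,\cdot)$. If $0\le\lambda\le\rho_{q+1}$ and $0\le\theta\le1$, then every $x\in\mathfrak A$ satisfies*

$$J(x,p_{q+1})\ge(1-\theta)m_q+\theta I_\lambda(x)-\frac{T(\lambda+\rho_{q+1})^2}{2\kappa}\,\theta^2.\tag{3.2}$$

To see this, take a point at which (2.2) holds for $S_q$, and write $a=\nabla S_q$, $p=p_q$, $p'=p_{q+1}$. Given $v$ and $u$, put $w=v-f$, and choose $z$ with $|z|\le\lambda$ and $z\cdot w=\lambda|w|$. By (2.2),

$$(S_q)_t+a\cdot v\le L+a\cdot w-|a-p|^2/2c.$$

Therefore, by Young's inequality and Lemma 3.1,

$$\begin{aligned}(1-\theta)\big[(S_q)_t+a\cdot v\big]+\theta(L+\lambda|w|)
&\le L+p'\cdot w+\big[(1-\theta)a+\theta z-p'\big]\cdot w-\frac{1-\theta}{2c}|a-p|^2\\
&\le L+p'\cdot w+\frac c2|w|^2+\frac{\theta^2(\lambda+\rho_{q+1})^2}{2\kappa}.\end{aligned}$$

Apply Lemma 2.2 to $V=(1-\theta)S_q$. For every arc we get

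$$A(x,p_{q+1})\ge(1-\theta)S_q(T,x(T))+\theta\int_0^T(L+\lambda|w|)\,dt-\frac{T(\lambda+\rho_{q+1})^2}{2\kappa}\theta^2.$$

The choice $\theta=0$ gives the first assertion. Adding $g(b)$ gives the second.

We turn to the theorem. By Lemma 3.3, the $m_q$ increase to a limit $m_\infty\le m$. Hence $\Delta_q\ge0$ and $\sum\Delta_q<\infty$. Use (3.2) with $q-1$ in place of $q$ and $\lambda=\rho_q$. For $0<\theta\le1$ it yields

$$I_{\rho_q}(x_q)\le m_{q-1}+\Delta_q/\theta+\theta D,\qquad D=2T\rho_q^2/\kappa.$$

The infimum of $\Delta_q/\theta+\theta D$ over $0<\theta\le1$ is at most $\Delta_q+2(\Delta_qD)^{1/2}$. Thus, for any choice of radii,

$$I(x_q)+\rho_q\int_0^T|w_q|\,dt\le m_q+\epsilon_q+\big(8T\rho_q^2\Delta_q/\kappa\big)^{1/2}.\tag{3.3}$$

Since $I$ is bounded, division by $\rho_q$ shows that $\int|w_q|\,dt\to0$. Since $\sum\Delta_q$ converges and $\sum\rho_q^{-2}$ does not, $\liminf\rho_q^2\Delta_q=0$.

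Along a subsequence with $\rho_q^2\Delta_q\to0$, (3.3) gives $\limsup I(x_q)\le m_\infty$. Lemma 3.2 gives $\liminf I(x_q)\ge m$. Hence $m_\infty=m$, and the feasible limit arcs furnished by Lemma 3.2 are minimizing. The proof is complete.

**4. Convergence estimates.** For calm problems the multipliers, like the penalty, may be kept bounded. In this section the problem is calm with constant $\lambda$, all radii equal a number $\rho>0$ with $\rho\ge\lambda$, and $K=\lambda+\rho$. Define

$$\beta_0=\tfrac12,\qquad\beta_{q+1}=\beta_q(1-\beta_q).$$

Since $1/\beta_{q+1}=1/\beta_q+1/(1-\beta_q)$, we have $\beta_q\le1/(q+3)$ for $q\ge1$, and $q\beta_q\to1$.

**Theorem 4.1.** *For all $q\ge1$,*

$$0\le m-m_q\le\frac{2K^2T}{\kappa}\,\beta_q.\tag{4.1}$$

*If $\rho>\lambda$, then also $\sum_q\big(\int|w_q|\,dt\big)^2<\infty$ and $I(x_q)\to m$. In that case every subsequence of the $x_q$ has a further subsequence converging to a minimizing feasible arc.*

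Put $E=2K^2T/\kappa$. On $\mathfrak A$,

$$J(x,p_1)\ge I_\lambda(x)+\int_0^T\big(\tfrac c2|w|^2-K|w|\big)dt\ge m-\frac{K^2T}{2c}\ge m-E\beta_1.$$

By calmness and (3.2),

$$m-m_{q+1}\le(1-\theta)(m-m_q)+E\theta^2/4.$$

The choice $\theta=2\beta_q$ now proves (4.1) by induction. Next, calmness and (3.3) give

$$(\rho-\lambda)\int_0^T|w_q|\,dt\le I_\rho(x_q)-m\le\epsilon_q+(8T\rho^2\Delta_q/\kappa)^{1/2}.$$

The right side is square summable. This and Lemma 3.2 give the remaining assertions.

The bound (4.1) involves neither the dimension nor any modulus of continuity of the data. It improves when the Hamiltonian has curvature.

**Theorem 4.2.** *Suppose in addition that, for some $\mu>0$ and all $(b,t,x)$, the function $H(b,t,x,p)-\frac\mu2|p|^2$ is convex on the ball $|p|\le3\rho$. Then*

$$m-m_{q+1}\le(1-\theta)(m-m_q),\qquad\theta=\frac{\kappa\mu}{4+2c\mu}.$$

For the proof, note that $\theta<\frac12$. Let $\psi$ be as in Lemma 2.1, and put $V=(1-\theta)S_q+\theta\psi$. Write $a=\nabla S_q$, $z=\nabla\psi$, $p'=p_{q+1}$. Lemmas 2.1 and 3.1 give, almost everywhere,

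$$V_t+H(\nabla V)+\frac{|\nabla V-p'|^2}{2c}\le-\Gamma-\frac{\theta}{4c}|a-p'|^2+\frac{\theta^2}{2\kappa}|z-p'|^2,\tag{4.2}$$

where $\Gamma=(1-\theta)H(a)+\theta H(z)-H((1-\theta)a+\theta z)$.

Let $d=\min\{|a-z|,2\rho\}$. We claim that $\Gamma\ge\mu\theta d^2/8$, and may suppose $a\neq z$. The function $h(s)=H(z+s(a-z))$ is convex. On $(0,s_0)$, where $s_0=d/|a-z|$, it satisfies $h''\ge\mu|a-z|^2$ in the sense of measures. Hence

$$\Gamma\ge\theta\int_{(0,1-\theta)}s\,h''(ds)\ge\frac{\mu\theta}2|a-z|^2\min\{s_0,1-\theta\}^2\ge\frac{\mu\theta d^2}8.$$

Both $z$ and $p'$ have norm at most $\rho$, so $|z-p'|\le d+|a-p'|$. By the Schwarz inequality,

$$|z-p'|^2\le\Big(\frac8\mu+4c\Big)\Big(\frac{\mu d^2}8+\frac{|a-p'|^2}{4c}\Big).$$

For the stated $\theta$, the right side of (4.2) is therefore nonpositive. By (2.4), $S_{q+1}\ge(1-\theta)S_q+\theta\psi$ at $t=T$. Calmness says that $g(b)+\psi(b,T,X^2(b))\ge m$ for every $b$. Thus $m_{q+1}\ge(1-\theta)m_q+\theta m$, as required.

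**5. Examples.** Our first example is a free problem with $\dot x=u$ adjoined, of the kind used in [17, §5]. Let $T>\pi/2$, and minimize

$$\int_0^T\big(\tfrac12u^2+\cos x\big)\,dt,\qquad\dot x=u,\quad|u|\le3T,\quad x(0)=0,\quad x(T)=b\in[-3T^2,3T^2].$$

Replacing $x(t)$ by $\int_0^tu\,ds$ changes the cost by at most $T\int|w|\,dt$. So the problem is calm with constant $T$, and Theorem 4.2 applies with $\rho=T$ and $\mu=1$. The feedback iteration converges geometrically for every $C\ge0$ and $\xi>0$.

In contrast, every multiplier $p(t)$ leaves a gap. A small multiple of $\sin(\pi t/2T)$ has lower cost than $x=0$, so a minimizing arc $(x_0,u_0)$ has $u_0\ne0$. Consider the two arcs $\pm(x_0,(1-s)u_0)$, with $s=1/(1+c)$. Their defects are $\pm su_0$, so the mean of their $J$-values does not depend on $p(t)$. Computing this mean gives

$$\inf_{\mathfrak A}J(\cdot,p)\le m-\frac1{2(1+c)}\int_0^Tu_0^2\,dt.$$

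The second example has no control at all. It shows how close (4.1) is to the truth.

**Theorem 5.1.** *Let $C,\xi,T,\lambda,\rho$ be as in §4. There is a family of scalar problems, indexed by $N$, with autonomous real analytic data and calm with constant $\lambda$, such that the iteration started from $p_1\equiv\rho$ satisfies*

$$\liminf_{N\to\infty}\,(m-m_q)\ge\frac{2K^2T}{c}\,\beta_q\qquad(q=1,2,\dots).$$

*Thus the worst case error is of order $1/q$. When $C=0$, it equals the right side of (4.1) for every $q$.*

Let $f(x)=-(2K/c)\tanh Nx$ and $v_q=2K\beta_{q-1}/c$. Define $z_1<z_2<\dots<0$ by $f(z_q)=v_q$. Then $|z_1|<1/N$, and

$$Kv_q-\tfrac c2v_q^2=Kv_{q+1}.\tag{5.1}$$

Let $X^1=z_1$, and let $X^2\in(z_1,0)$ be the value at $T$ of the solution of $\dot x=f(x)$ which starts at $z_1$. Put $L=-\lambda f$ and $g=\lambda(X^2-X^1)$. On $\mathfrak A$ we have $I=\lambda\int w\,dt$. So $m=0$, and the problem is calm with constant $\lambda$.

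We claim that $p_q=\rho$ almost everywhere in the region $x>z_q$. This is true for $q=1$; assume it for $q$. On a piece of arc lying in that region, the action has the autonomous integrand

$$\rho\dot x-Kf(x)+\tfrac c2(\dot x-f(x))^2.$$

Resting at a point $z>z_q$ thus costs $-Kf(z)+\frac c2f(z)^2$ per unit time. By (5.1), this tends to $-Kv_{q+1}$ as $z\downarrow z_q$.

Let $z_{q+1}<y'<y$. Since $f(y')<v_{q+1}$, we can choose $z\in(z_q,y')$ at which resting costs at most $-Kf(y')$ per unit time. Take any arc ending at $(t,y)$. Let $t_1<t_2$ be the last times at which it is at $z$ and at $y'$, respectively. Since $f$ is decreasing, the action on $[t_2,t]$ is at least

$$\rho(y-y')-Kf(y')(t-t_2).$$

Delete this last piece. Insert at time $t_1$ a rest of duration $t-t_2$, and delay the piece on $[t_1,t_2]$ accordingly. The delayed piece lies in $x\ge z$, so its action is unchanged. The new arc ends at $(t,y')$, and its action is smaller by at least $\rho(y-y')$. Therefore

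$$S_q(t,y)-S_q(t,y')\ge\rho(y-y').$$

So $\nabla S_q\ge\rho$ almost everywhere in $x>z_{q+1}$, and (3.1) gives $p_{q+1}=\rho$ there. The claim follows by induction.

Finally, consider the arc which moves from $z_1$ to a point $z\in(z_q,0)$ in time $1/N$, rests there, and moves to $X^2$ during the last $1/N$ units of time. Its speed is at most one. Letting $z\downarrow z_q$, we obtain $m_q\le-Kv_{q+1}T+O(1/N)$. Since $Kv_{q+1}=2K^2\beta_q/c$, the theorem is established.

**6. The growth of the radii.** One might suppose that a larger ball could only help. We show that the divergence condition of Theorem 3.1 cannot be relaxed at all.

**Theorem 6.1.** *Let $C\ge0$ and $\xi>0$, and let the nondecreasing radii satisfy $\sum\rho_q^{-2}<\infty$. Consider the scalar problem without control given by $T=1$, $I\equiv0$, $x(0)=x(1)=0$, and*

$$f(t,x)=-\operatorname{sgn}(x)\min\{(|x|/t)^{1/2},1\}\quad(t>0),\qquad f(0,x)=0.$$

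*If $p_1=-\rho_1\operatorname{sgn}x$, then $\lim m_q<0=m$.*

This problem is calm with constant zero, so by Theorem 4.1 any fixed radius would give convergence. We do not know whether the failure can occur when $f$ is Lipschitzian in $x$.

Dividing $J$, the multipliers and the radii by $c$, we may assume that $c=1$. The construction is invariant under $x\mapsto-x$ and under dilations of $(t,x)$. By induction, therefore,

$$p_q=-\operatorname{sgn}(x)\,r_q(y),\qquad S_q=-t\,e_q(y),\qquad y=|x|/t.$$

Here $m_q=-e_q(0)$. The function $e_q$ is locally Lipschitzian: apply (2.1) to the points $(1,y)$ and $(s,sy')$ with $s=1-|y-y'|$. For $y\geq 0$, put

$$\nu(y)=y+\min\{y^{1/2},1\},\qquad d_q=e_q'-r_q,\qquad G_q=e_q-\nu r_q.$$

Then $r_{q+1}=\Pi_{q+1}(r_q+\gamma d_q)$. Inequality (2.2) becomes $\nu e_q'+\frac12d_q^2\le e_q$, or equivalently

$$(d_q+\nu)^2\le\nu^2+2G_q\quad\text{almost everywhere}.\tag{6.1}$$

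We shall use three consequences.

(i) $e_q\ge\nu r_q-\frac12\nu^2$ almost everywhere.

(ii) $\Lambda e_q$ is nonincreasing, where $\Lambda(y)=\exp(-\int_0^yds/\nu(s))$. The integral is finite, so $\Lambda>0$ and $\Lambda(0)=1$.

(iii) $e_{q+1}\le e_q\le\frac12\rho_1^2$.

The first two follow from (6.1). The third follows from Lemma 3.3 and the lower bound $-\frac12\rho_1^2$ for the integrand of $A(\cdot,p_1)$.

**Lemma 6.1.** *If $r_q$ is continuous and $G_q>0$ on $[0,z]$, then $d_q=-\nu+(\nu^2+2G_q)^{1/2}$ there.*

To verify this, omit the index $q$. By (6.1),

$$e'=r-\nu+\omega\,(\nu^2+2e-2\nu r)^{1/2}$$

for some measurable $\omega(y)\in[-1,1]$. Replace $\omega$ by $\omega+s(1-\omega)$, with $s>0$ small, and solve the resulting equation backward from $\hat e(z)=e(z)$. The radicand is bounded away from zero along $e$, so the solution exists on $[0,z]$. The difference $\zeta=e-\hat e$ satisfies

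$$\zeta'=k(y)\zeta-s(1-\omega)(\nu^2+2\hat e-2\nu r)^{1/2},\qquad\zeta(z)=0,$$

with $k$ bounded. Hence $\zeta(0)>0$ unless $\omega=1$ almost everywhere.

Extend $\zeta$ by zero to $y>z$. The function $t\zeta(|x|/t)$ is Lipschitzian, so $V=S+t\zeta(|x|/t)$ is in $\mathfrak S$. It satisfies (2.2), because $\hat e$ satisfies (6.1). By (2.4), $\zeta(0)\le0$. Thus $\omega=1$ almost everywhere, which is the assertion of the lemma.

We next construct points $z_1\ge z_2\ge\dots>0$ such that, on $[0,z_q]$, the function $r_q$ is continuous and

$$r_q\ge\rho_1,\qquad G_q>0,\qquad G_q\ge\tfrac32\nu^2,\qquad G_q(z_q)=\tfrac32\nu(z_q)^2.\tag{6.2}$$

By Lemma 6.1, it then follows that $d_q$ is continuous and $d_q\ge\nu$ on $[0,z_q]$. Write

$$\nu_q=\nu(z_q),\qquad P_q=r_q(z_q),\qquad E_q=e_q(z_q)=\nu_qP_q+\tfrac32\nu_q^2.$$

For $q=1$ we have $r_1=\rho_1$. By (i), $e_1(y)>0$ for small $y>0$, and so $e_1(0)>0$ by (ii). By (iii), $G_1<0$ for large $y$. Let $z_1$ be the first zero of $G_1-\frac32\nu^2$. Then (6.2) holds, and (iii) gives $\nu_1\le\rho_1/2$.

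Suppose that $z_q$ has been found. On $[0,z_q]$, the function

$$r_{q+1}=\min\{\rho_{q+1},\,r_q+\gamma d_q\}$$

is continuous and not less than $r_q$. So $G_{q+1}\le G_q$ there. By (i) and continuity,

$$e_{q+1}(z_q)\ge E_q-2\nu_q^2=(1-\alpha_q)E_q,\qquad\alpha_q=\frac{4\nu_q}{2P_q+3\nu_q}\le\frac47.$$

The last inequality holds because $\nu_q\le\rho_1/2\le P_q/2$. By (ii), $G_{q+1}(0)=e_{q+1}(0)>0$. Hence $G_{q+1}-\frac32\nu^2$ has a first zero $z_{q+1}\in(0,z_q]$, and (6.2) holds for $q+1$. Using (ii) again,

$$\Lambda(z_{q+1})E_{q+1}\ge(1-\alpha_q)\Lambda(z_q)E_q,$$

and therefore

$$-m_q=e_q(0)\ge\Lambda(z_1)E_1\prod_{j<q}(1-\alpha_j).\tag{6.3}$$

It remains to show that $\sum\alpha_q<\infty$. Note that $\alpha_q\le2\nu_q/P_q$. Fix $q\ge2$, let $k=\lfloor q/2\rfloor$, and consider the steps $j=q-k,\dots,q-1$ at the single point $z_q$.

Suppose first that $r_{j+1}(z_q)=\rho_{j+1}$ for one of these $j$. Then $P_q\ge\rho_k$, and by (iii),

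$$\nu_q/P_q\le E_q/P_q^2\le\rho_1^2/(2\rho_k^2).$$

Otherwise $r_{j+1}=r_j+\gamma d_j$ at $z_q$ for all of them. For $j\le q$, put $\delta_j=d_j(z_q)/\nu_q\ge1$. At $z_q$, Lemma 6.1 gives $G_j=\nu_q^2(\delta_j+\frac12\delta_j^2)$, while (iii) gives $G_j-G_{j+1}\ge\gamma\nu_q^2\delta_j$. Thus

$$(\delta_j-\delta_{j+1})\big(1+\tfrac12(\delta_j+\delta_{j+1})\big)\ge\gamma\delta_j.$$

It follows that $\delta_j>\delta_{j+1}$, so the second factor is at most $2\delta_j$. Hence $\delta_j-\delta_{j+1}\ge\gamma/2$, and

$$P_q/\nu_q\ge\gamma\sum_{i=1}^k\delta_{q-i}\ge\gamma^2k^2/4.$$

In either case $\alpha_q\le\rho_1^2\rho_k^{-2}+8(\gamma k)^{-2}$, which is summable in $q$. The products in (6.3) are therefore bounded away from zero, and Theorem 6.1 follows.

**7. Auxiliary lemmas.** Here we supply the proofs deferred from §§2 and 3.

We start with Lemma 2.1. Uniformly in $\epsilon$, the integrand of the action lies between $-M$ and $M(1+|\dot x|^2)$ for some $M$. The action is subadditive under concatenation of arcs. Appending straight segments with a constant control gives (2.1) and shows that $S$ is locally bounded.

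Consider an arc to $(t,y)$ with action $A$. Its restriction to $[0,s]$ has action at most $A+M(t-s)$. By (2.1),

$$\limsup_{(t',y')\to(t,y)}S(t',y')\le A+2M(t-s)+M\int_s^t|\dot x|^2.$$

Letting $s\uparrow t$, we see that $S$ is upper semicontinuous, and hence Borel.

Put $\ell_0=L+p\cdot(v-f)+\frac c2|v-f|^2$, and fix $v,u,t$ and $h>0$. By the Lebesgue differentiation theorem and Fubini's theorem, for almost every $y$ we have $p^\epsilon\to p$ at almost every point of the segment $(t+s,y+sv)$, $0<s<h$. For such $y$,

$$S(t+h,y+hv)-S(t,y)\le\int_0^h\ell_0(t+s,y+sv,v,u)\,ds.$$

Integrate against a nonnegative test function, divide by $h$, and let $h\to0$. This gives

$$\partial_tS+v\cdot\nabla S\le\ell_0(\cdot,\cdot,v,u)$$

in the sense of distributions. Taking for $v$ zero and the coordinate vectors, we find that all first derivatives of $S$ are Radon measures. The singular parts $\sigma_0$ of $\partial_tS$ and $\sigma$ of $\nabla S$ satisfy $\sigma_0+v\cdot\sigma\le0$ for every $v$. Hence $\sigma=0$ and $\sigma_0\le0$.

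The densities satisfy $S_t+v\cdot\nabla S\le\ell_0$ almost everywhere, simultaneously for a countable dense set of $(v,u)$, and so for all $(v,u)$. This is (2.2). The same argument applies to $\psi$, with $\ell_0=L+\lambda|v-f|$. There, letting $|v|\to\infty$ gives $|\nabla\psi|\le\lambda$, and taking $v=f$ gives the other inequality.

For Lemma 2.2, fix an arc and put

$$h_\epsilon(t)=\int V(t,y)\,\eta_\epsilon(y-x(t))\,dy.$$

Let $\chi$ be the continuous function which vanishes outside $[\delta,T-\delta]$, equals one on $[2\delta,T-2\delta]$, and is linear on the two remaining intervals. We test the inequality $\partial_tV\le V_t$ with $\chi(t)\eta_\epsilon(y-x(t))$. This is permissible because $V$ is locally bounded and $\chi$ and $x$ can be approximated by smooth functions in $W^{1,1}$. After an integration by parts in $y$, we obtain

$$\frac1\delta\int_{T-2\delta}^{T-\delta}h_\epsilon\,dt-\frac1\delta\int_\delta^{2\delta}h_\epsilon\,dt\le\int_0^T\chi(t)\int\big(V_t+\nabla V\cdot\dot x(t)\big)\,\eta_\epsilon(y-x(t))\,dy\,dt.\tag{7.1}$$

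By (2.3), the continuity of $\ell$ and $f$ in $y$, and dominated convergence, the right side is at most

$$\int_0^T\chi\,\ell(t,x,\dot x,u)\,dt+\int_0^Tp^\epsilon(t,x(t))\cdot w\,dt+\sup|p|\int_0^T(1-\chi)|w|\,dt+o(1)$$

as $\epsilon\to0$. On the left side, (2.1) gives, for $0<t<T$,

$$h_\epsilon(t)\le Mt+M\frac{(|x(t)-x(0)|+\epsilon)^2}{t},$$

$$h_\epsilon(t)\ge V(T,x(T))-M(T-t)-M\frac{(|x(T)-x(t)|+\epsilon)^2}{T-t}.$$

Also $|x(t)-x(s)|^2\le(t-s)\int_s^t|\dot x|^2$. Letting first $\epsilon\to0$ and then $\delta\to0$ in (7.1) yields the lemma.

For Lemma 3.1, put

$$s=p'-p,\qquad k=z-p',\qquad r=p+\gamma(a-p)-p'.$$

The vector $r$ is an outward normal to the ball at $p'$, or is zero. So $r\cdot s\ge0$ and $r\cdot k\le0$. Since $\gamma(a-p')=r+(1-\gamma)s$,

$$|a-p|^2-|a-p'|^2=2(a-p')\cdot s+|s|^2\ge\frac{2-\gamma}\gamma|s|^2,\qquad(a-p')\cdot k\le\frac{1-\gamma}\gamma|s||k|.$$

The left side of the asserted inequality equals

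$$(1-\theta)|a-p'|^2+2\theta(1-\theta)(a-p')\cdot k+\theta^2|k|^2.$$

It therefore exceeds $(1-\theta)|a-p|^2$ by at most

$$(1-\theta)\Big[-\frac{2-\gamma}\gamma|s|^2+2\theta\,\frac{1-\gamma}\gamma|s||k|\Big]+\theta^2|k|^2\le\theta^2|k|^2\Big[\frac{(1-\gamma)^2}{\gamma(2-\gamma)}+1\Big]=\frac c\kappa\,\theta^2|k|^2.$$

Finally, for Lemma 3.2, first pass to a subsequence along which $I(x_k)$ tends to its lower limit. The functions $x_k(t)-\int_0^tw_k\,ds$ are uniformly Lipschitzian. We may therefore assume that $b_k\to b$, that $x_k(t)\to x(t)$ uniformly, and that $(f,L)(b_k,t,x_k,u_k)$ converges weakly in $L^2$ to a pair $(\dot x,l)$. By dominated convergence, $(f,L)(b,t,x,u_k)$ has the same weak limit.

The sets (1.1) are closed and convex. By Mazur's theorem, $(\dot x(t),l(t))$ belongs to the set (1.1) at $(b,t,x(t))$ for almost every $t$. Filippov's measurable selection lemma [6] then gives a control $u$ with $\dot x=f(b,t,x,u)$ and $L(b,t,x,u)\le l$. The end conditions pass to the limit, so this is the required feasible arc.
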